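# A Short Proof That Few Batch Queries Suffice to Infer Symmetric Local Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of inferring the symmetric local functions of a synchronous dynamical system (SyDS) from one batch of queries. Adiga, Kuhlman, Marathe, Ravi, Rosenkrantz and Stearns proved that a system of maximum degree $\Delta$ has a complete query set of size $O(\Delta(\log \Delta)^{2.5})$. We give a short proof of their theorem, which yields the stronger bound $O(\Delta\log\Delta)$. The nodes receive random labels and are switched on in order of their labels, and this is repeated $O(\log\Delta)$ times. The analysis consists of a union bound on ties and one application of the Lovász Local Lemma. The proof also leads to an efficient randomized algorithm for constructing the query set.

## 1 Introduction

### 1.1 Motivation

In many models of networked social systems, a user's next choice depends only on how many members of the user's neighborhood are currently active. Such a rule is called a symmetric local function, and the number of active members is the user's score. Suppose that we know the network but not the rules. We may query the system by setting the states of all the nodes and observing one step of its evolution. To learn the rules from a single batch of queries, we arrange for every node to see every possible score. A query set that does this is called complete.

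For one node this is easy: switch on the members of its neighborhood one at a time. The difficulty is that neighborhoods overlap, and the same queries must serve all of them. The main theorem of Adiga et al. [2, Theorem 3.5] states that $O(\Delta(\log\Delta)^{2.5})$ queries are nevertheless enough, however many nodes the network has. Our purpose is to give a simple proof of this theorem.

### 1.2 Summary of Contributions

Throughout, $n$ is the number of nodes, $\Delta$ is the maximum degree, and logarithms are to base 2.

1. We prove that every SyDS with symmetric local functions and $\Delta\ge1$ has a complete query set of size at most $(2\Delta+3)(\lceil 3\log\Delta\rceil+2)$ (Theorem 3.3). This implies the theorem of [2] and improves its bound by a factor of order $(\log\Delta)^{1.5}$. The only outside result used is the basic form of the Local Lemma, whose standard proof is included in the appendix.

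2. We show that such a query set can be constructed in expected time $O(n\Delta\log(2\Delta))$ (Theorem 4.2). The construction problem was left open in [2]. This part is not needed for the proof of Theorem 3.3.

### 1.3 Related Work

The query model is due to Adiga et al. [1]. They obtained complete query sets of size $O(\Delta^2)$ by coloring the nodes so that no closed neighborhood repeats a color, and switching on the color classes one after another. They also gave a random set of $O(\Delta^{1.5}\log n)$ queries that is complete with probability at least $1-1/n$. A journal treatment of the problem by the same authors appears in [3]. Our comparison is with the proof in [2], which is the simplest earlier proof of the $O(\Delta(\log\Delta)^{2.5})$ bound known to us.

That proof first partitions the nodes into parts that meet each neighborhood in $O(\log\Delta)$ nodes, and then partitions each part again. Both steps use lemmas of Füredi and Kahn [5], the first of which rests on the Local Lemma. The subparts become nodes of auxiliary graphs. Random queries on these graphs are analyzed through a lower bound on binomial probabilities with a rounded parameter, and are then lifted to the original graph and combined. Degrees up to 500 are treated separately. Of these ingredients we keep only the Local Lemma of Erdős and Lovász [4], which we apply directly to the query set.

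We borrow two further ideas. Switching on classes of nodes in sequence comes from the coloring construction of [1], although our classes are random and may meet a neighborhood more than once. The argument that bounds the probability of a tie in Lemma 3.1 is the one behind the Isolation Lemma of Mulmuley, Vazirani and Vazirani [8], specialized to subsets of a fixed size. Our contribution is the observation that these ideas together give the theorem. The algorithm in Section 4 is an instance of the resampling method of Moser and Tardos [7].

## 2 Preliminaries

### 2.1 Synchronous Dynamical Systems

We use the terminology of [2]. A **SyDS** consists of a finite undirected graph $G(V,E)$ and a Boolean **local function** $f_v$ for each node $v$. We write $d_v$ for the degree of $v$. The **closed neighborhood** $N[v]$ consists of $v$ and its $d_v$ neighbors. A **configuration** assigns a state in $\{0,1\}$ to every node. Its **successor** is obtained by simultaneously replacing the state of each node $v$ with the value of $f_v$ on the states in $N[v]$. The function $f_v$ is **symmetric** if its value is determined by how many of these states are 1.

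### 2.2 Query Model

A **query** is a configuration $q:V\to\{0,1\}$, and the system answers it with its successor. In the **batch** mode, all queries are chosen before any answer is seen. The **score** of $v$ under $q$ is
$$\mathrm{score}(v,q)=|\{u\in N[v]: q(u)=1\}|.$$
We say that a query set $Q$ **misses** the pair $(v,j)$ if no $q\in Q$ has $\mathrm{score}(v,q)=j$. The set $Q$ is **complete** if it misses no pair $(v,j)$ with $v\in V$ and $0\le j\le d_v+1$. The answers to a complete query set reveal every value of every symmetric local function.

The constant queries $\mathbf 0$ and $\mathbf 1$ give each node $v$ the scores $0$ and $d_v+1$. In particular, they form a complete set when $\Delta=0$. We assume from now on that $\Delta\ge1$.

## 3 Complete Query Sets for Symmetric Functions

This section contains the proof of the $O(\Delta\log\Delta)$ bound. We start by describing the queries.

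Let $m=2(\Delta+1)$. A **labeling** is a map $x:V\to\{1,\dots,m\}$. In a **random labeling**, the labels $x(u)$ are independent and uniform. The **chain** of $x$ is the query set $Q(x)=\{q_0,q_1,\dots,q_m\}$, where
$$q_t(u)=1\quad\text{if and only if}\quad x(u)\le t.$$
Along the chain, the score of each node $v$ rises from $0$ at $q_0=\mathbf 0$ to $d_v+1$ at $q_m=\mathbf 1$. It skips a value only when two labels in $N[v]$ are tied. The following lemma bounds the chance that a given value is skipped.

**Lemma 3.1.** *Let $x$ be a random labeling, let $v\in V$ and let $1\le j\le d_v$. Then $Q(x)$ misses $(v,j)$ with probability at most $1/2$.*

*Proof.* For $u\in N[v]$, let $E_u$ be the event that $x(u)$ equals the $j$th smallest of the other $d_v$ labels in $N[v]$, counted with multiplicity. Since $x(u)$ is uniform and independent of those labels, $\Pr(E_u)=1/m$.

List $N[v]$ as $u_1,\dots,u_{d_v+1}$ in nondecreasing order of labels. If $x(u_j)<x(u_{j+1})$, then the query $q_t$ with $t=x(u_j)$ gives $v$ the score $j$. Otherwise $x(u_{j+1})=x(u_j)$, so $E_u$ occurs for $u=u_{j+1}$. Hence $(v,j)$ is missed with probability at most $\sum_{u\in N[v]}\Pr(E_u)=(d_v+1)/m\le 1/2$. □

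We also need the Lovász Local Lemma [4] in its basic form. A proof is given in the appendix.

**Lemma 3.2 (Local Lemma).** *Let $B_1,\dots,B_n$ be events, each determined by a specified subset of a finite family of mutually independent random variables, and let $D\ge1$. Suppose that each event shares variables with at most $D$ of the others and has probability at most $1/(4D)$. Then, with positive probability, none of the events occurs.*

The main theorem follows by taking several independent chains.

**Theorem 3.3.** *Let $\mathcal S$ be a SyDS with symmetric local functions whose graph $G(V,E)$ has maximum degree $\Delta\ge1$. In the batch mode, $\mathcal S$ has a complete query set $Q$ with*
$$|Q|\le(2\Delta+3)\big(\lceil3\log\Delta\rceil+2\big).$$
*In particular, $|Q|=O(\Delta\log\Delta)$, and hence $|Q|=O(\Delta(\log\Delta)^{2.5})$.*

*Proof.* Let $k=\lceil3\log\Delta\rceil+2$. Take independent random labelings $x_1,\dots,x_k$ and let $Q=Q(x_1)\cup\dots\cup Q(x_k)$. Then $|Q|\le(m+1)k=(2\Delta+3)k$.

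For $v\in V$, let $B_v$ be the event that $Q$ misses $(v,j)$ for some $j$ with $1\le j\le d_v$. By Lemma 3.1 and the independence of the labelings,
$$\Pr(B_v)\le\Delta\,2^{-k}\le\frac1{4\Delta^2}.\tag{1}$$
The event $B_v$ is determined by the labels of the nodes in $N[v]$. It therefore shares variables with another event $B_w$ only if $w$ is at distance 1 or 2 from $v$, and there are at most $\Delta+\Delta(\Delta-1)=\Delta^2$ such nodes. By Lemma 3.2 with $D=\Delta^2$, there is a choice of labelings for which no $B_v$ occurs. Since $Q$ also contains $\mathbf 0$ and $\mathbf 1$, it is then complete. □

A node of degree $\Delta$ has $\Delta+2$ possible scores, so every complete query set has at least $\Delta+2$ members. Thus, on every graph, the bound of Theorem 3.3 is within a factor $O(\log\Delta)$ of the optimum.

The same queries also improve the randomized bound of [1]. If we take $k=\lceil3\log n\rceil$ instead, the first inequality in (1) shows that $Q$ is incomplete with probability at most $n\Delta2^{-k}\le1/n$. This uses $O(\Delta\log n)$ queries rather than $O(\Delta^{1.5}\log n)$.

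## 4 Construction of Complete Query Sets

In this section we turn Theorem 3.3 into an algorithm. We keep the parameters $m$ and $k=\lceil3\log\Delta\rceil+2$ and the events $B_v$ from its proof.

**Algorithm 1: BuildQuerySet**

**Data:** A graph $G(V,E)$ of maximum degree $\Delta\ge1$.
**Result:** A complete query set.

1. Draw independent random labelings $x_1,\dots,x_k$.
2. While some event $B_v$ holds, choose such a node $v$ and redraw all $k$ labels of every node in $N[v]$.
3. Return $Q(x_1)\cup\dots\cup Q(x_k)$.

The analysis uses the following special case of a theorem of Moser and Tardos [7, Theorem 1.2].

**Lemma 4.1.** *Let $B_1,\dots,B_n$ be events determined by finitely many mutually independent random variables, each event sharing variables with at most $D$ of the others. Suppose that $0<y<1$ and $\Pr(B_i)\le y(1-y)^D$ for all $i$. Sample all the variables and then, as long as some event holds, resample the variables on which one such event depends. The expected number of resampling steps is at most $ny/(1-y)$.*

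In the running time below, drawing a label and operating on an integer of $O(\log n)$ bits each take constant time.

**Theorem 4.2.** *Algorithm 1 returns a complete query set of size at most $(2\Delta+3)(\lceil3\log\Delta\rceil+2)$ in expected time $O(n\Delta\log(2\Delta))$.*

*Proof.* When the algorithm stops, no $B_v$ holds, so the output is complete and obeys the size bound.

Regard the $k$ labels of each node as one random variable. An event $B_v$ that can occur is nonconstant by (1), and it is symmetric in the variables of $N[v]$, so it depends on exactly those variables. Step 2 is therefore the procedure of Lemma 4.1. Take $D=\Delta^2$ and $y=1/(2D)$. By Bernoulli's inequality and (1),
$$y(1-y)^D\ge y(1-Dy)=\frac1{4D}\ge\Pr(B_v).$$
Hence the expected number of resampling steps is at most $n/(2D-1)\le n/\Delta^2$.

An event $B_v$ can be tested in time $O(k\Delta)$. For each labeling, we count how often each label occurs in $N[v]$. The prefix sums of these $m$ counts are the scores of $v$ along the chain, and we mark them in a table.

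We test all $n$ events at the start and keep those that hold in a doubly linked list, with a pointer from each node to its entry. After resampling at $v$, we retest only the events of the at most $\Delta^2+1$ nodes within distance 2 of $v$. One step thus takes time $O(k\Delta^3)$, and all the steps together take expected time $O(nk\Delta)$. The initialization and the writing of the queries also take time $O(nk\Delta)$. Since $k=O(\log(2\Delta))$, the theorem follows. □

## 5 Future Research Directions

We showed that $O(\log\Delta)$ chains of $O(\Delta)$ queries each suffice to infer all the symmetric local functions of a SyDS. A logarithmic gap remains between this bound and the lower bound $\Delta+2$, and we do not know whether $O(\Delta)$ queries always suffice. It would also be useful to have a deterministic construction of $O(\Delta\log\Delta)$ queries that is as simple and as fast as Algorithm 1.

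## A Appendix

### A.1 Proof of Lemma 3.2

The argument below is the standard induction (see [4, 6]). With it, the proof of Theorem 3.3 relies on no cited result.

For $S\subseteq\{1,\dots,n\}$, let $A_S$ be the event that no $B_h$ with $h\in S$ occurs. We show by induction on $|S|$ that
$$\Pr(B_i\cap A_S)\le\frac{\Pr(A_S)}{2D}\qquad\text{for all } i\notin S.\tag{2}$$
Let $T$ be the set of those $h\in S$ for which $B_h$ shares no variable with $B_i$, so that $|S\setminus T|\le D$. Then
$$\Pr(A_S)\ge\Pr(A_T)-\sum_{h\in S\setminus T}\Pr(B_h\cap A_T)\ge\frac{\Pr(A_T)}2 .$$
Indeed, if $T=S$, which includes the base case $S=\varnothing$, the sum is empty. Otherwise $|T|<|S|$, and the induction hypothesis bounds each term by $\Pr(A_T)/(2D)$. Since $B_i$ is independent of $A_T$,
$$\Pr(B_i\cap A_S)\le\Pr(B_i\cap A_T)=\Pr(B_i)\Pr(A_T)\le\frac1{4D}\cdot2\Pr(A_S),$$
which is (2).

By (2), $\Pr(A_{S\cup\{i\}})\ge\big(1-\frac1{2D}\big)\Pr(A_S)$ for $i\notin S$. Adding the indices one at a time, we find that none of the events occurs with probability at least $\big(1-\frac1{2D}\big)^n>0$. ■
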